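# Regret Lower Bounds for Positive Deviation Maps in Quantum Games

Claude

*Autonomous unpublished manuscript*

## Abstract

In a quantum game, no-$\mathbf\Phi$-regret learning drives time-averaged play to the separable equilibria that are stable under the deviations in $\mathbf\Phi$. When $\mathbf\Phi$ consists of all quantum channels on an $n$-dimensional register, regret $O(\sqrt{nT\log n})$ is achievable over $T$ rounds. This is also the rate for all linear deviations in a classical game with $n$ actions. The linear deviations of a quantum player, however, form a larger family: the positive trace-preserving maps. We show that the classical rate does not extend to them. For large $n$ and $T\ge n2^{\sqrt{\log n}}$, an oblivious opponent forces every learner to incur expected regret $2^{\Omega(\sqrt{\log n})}\sqrt{nT}$. For learners that draw a pure state in each round and face an adaptive opponent, the optimal regret is $\min\{T,n\sqrt T\}$ up to factors polylogarithmic in $n$, although such learners still achieve $O(\sqrt{nT\log n})$ against channels. Finally, we construct an exact separable quantum correlated equilibrium at which a positive map gains almost the entire payoff range.

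## 1 Introduction

No-regret learning explains how agents who know little about a game can reach its equilibria. Each agent compares her payoff with what she would have earned by passing all of her past strategies through one map from a family $\mathbf\Phi$. If no such map helps any agent, the average history of play is a $\mathbf\Phi$-equilibrium [4, 5]. Larger families give stronger equilibria, but they may take longer to learn.

Lin, Piliouras, Sim and Varvitsiotis [1] carried this theory over to quantum games, where strategies are density matrices. Their largest family is that of the completely positive trace-preserving (CPTP) maps, or channels, which defines the quantum correlated equilibria (QCE) of [19]. Sarkar [2] later obtained regret $O(\sqrt{nT\log n})$ against this family. This matches the bound of Blum and Mansour [3] for *all* linear deviations on the probability simplex, so the analogy with classical games appears complete.

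In [1], channels are described as the linear maps that send states to states. That description in fact defines the larger family of *positive* trace-preserving (PTP) maps. Complete positivity is needed when a map acts on part of an entangled state. A learner, however, prepares her own state, knows its description, and is not entangled with anyone. She could have prepared $\phi(\rho)$ in place of $\rho$ for any PTP map $\phi$, and the convergence theorem of [1] holds for these maps with the same proof. We therefore ask:

> *Can a quantum player compete with all of her linear deviations at the classical rate?*

**Model, approach, and contributions.** We study worst-case regret with full feedback on an $n$-dimensional register, for sufficiently large $n$. The answer is no, even allowing polylogarithmic losses.

- For $T\ge n2^{\sqrt{\log n}}$, there is an oblivious opponent against which **every learner** has expected PTP-regret at least $2^{c\sqrt{\log n}}\sqrt{nT}$ (Theorem 3.1).
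- For **pure-state learners** facing an adaptive opponent, the optimal PTP-regret is $\min\{T,n\sqrt T\}$ up to factors polylogarithmic in $n$, for every $T$. Against channels, regret $O(\sqrt{nT\log n})$ remains achievable (Theorem 4.1). These learners are the analogue of classical players who sample an action in each round.
- There are two-player games with payoffs in $[0,1]$ and an exact separable QCE at which a PTP deviation gains $1-n^{-\Omega(1)}$ (Appendix A).

In both lower bounds, the opponent reveals a random deviation map little by little. The gains are chosen so that the regret is governed by the fixed point of the map's conditional mean, and this fixed point visits many different states. A simplex has only $n$ vertices to visit. We show that positive maps can run a Markov chain on many more than $n$ nonorthogonal states, provided that each step increases their rank.

**Related work.** The earlier lower bounds that we know of for this problem are inherited from the simplex, and none exceeds order $\sqrt{nT\log n}$. They are due to Ito [6] for sampled actions, and to Dagan et al. [7] and Peng and Rubinstein [8] for mixed actions. The lower bound discussed in [2] also uses only diagonal matrices.

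PTP-regret is the *linear swap regret* [5, 9] of the set of density matrices. For convex bodies of dimension $D$, Anagnostides et al. [10] prove an $O(D\sqrt T)$ upper bound, which here reads $O(n^2\sqrt T)$. Their matching lower bound is for a product of $\ell_1$ and $\ell_\infty$ balls. Positive maps are known to form a much larger set than channels [12], and random positive maps have been used to detect entanglement [13].

Several ideas below are borrowed. The left-to-right traversal of a tree comes from [7, 8]. The plan of forcing a learner to spread her play and then exploiting noise appears in [6, 10]. Lemma 2.1 is the Poisson equation for Markov chains, used as the opponent's counterpart of the fixed-point step in [5]. Section 4 uses the covariance updates of online ridge regression [15]. Our upper bound combines response-based approachability [10, 11] with the inversion formula of quantum tomography [14].

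## 2 Quantum Games, Linear Deviations and Online Optimization

**Preliminaries.** We write $\langle A,B\rangle=\operatorname{Tr}(A^\dagger B)$, and $\|\cdot\|$, $\|\cdot\|_1$, $\|\cdot\|_2$ for the operator, trace and Hilbert–Schmidt norms. A *state* is a density matrix. A linear map is *positive* if it preserves positive semidefiniteness. On Hermitian matrices, a PTP map contracts the trace norm and its adjoint contracts the operator norm. Logarithms are in base 2, and $c,C$ denote positive absolute constants.

We use the complex versions of four standard facts [16].

- **(F1)** The unit sphere of $\mathbb C^d$ has an $\eta$-net of size at most $(3/\eta)^{2d}$ for $\eta\le1$.
- **(F2)** If $f$ is 1-Lipschitz on this sphere, then $\mathbb E\exp(cd(f-\mathbb Ef)^2)\le2$. For $f\ge0$, one may replace $\mathbb Ef$ by $(\mathbb Ef^2)^{1/2}$.
- **(F3)** Let $k\le d$. With probability at least $1-2e^{-u^2}$, all singular values of a $d\times k$ Gaussian matrix with entry variance $1/d$ lie within $C(\sqrt k+u)/\sqrt d$ of 1.
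- **(F4)** (Sudakov.) A set $S$ of unit vectors has a $\frac18$-net of size at most $\exp(C\,\mathbb E\sup_{\psi\in S}|\langle g,\psi\rangle|^2)$, where $g$ is standard Gaussian.

### 2.1 Equilibria and regret

In a quantum game, player $i$ receives $u_i(\rho)=\operatorname{Tr}(R_i\rho)$ at the joint state $\rho$. The state is a *$\mathbf\Phi$-equilibrium* if $u_i((\phi\otimes\mathrm{id}_{-i})(\rho))\le u_i(\rho)$ for every player $i$ and each of her deviations $\phi$ in $\mathbf\Phi$. A QCE is a CPTP-equilibrium. If $\rho$ is separable, then $(\phi\otimes\mathrm{id}_{-i})(\rho)$ is a state for every PTP map $\phi$, so the definition also applies to this family.

From the viewpoint of one player, repeated play is an online problem. In round $t$ she plays a state $\rho^t$ on $\mathbb C^n$, observes a Hermitian gain matrix $G^t$ with $\|G^t\|\le1$, and earns $\langle G^t,\rho^t\rangle$. Define
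$$
\operatorname{gain}(\phi)=\sum_{t=1}^T\langle G^t,\phi(\rho^t)-\rho^t\rangle,\qquad
\operatorname{regret}^{T,\mathbf\Phi}=\max_{\phi\in\mathbf\Phi}\operatorname{gain}(\phi).
$$
By linearity, $\operatorname{regret}^{T,\mathbf\Phi}/T$ is exactly the most she can gain by deviating from the time-averaged joint state.

A learner may be randomized. She is a *pure-state learner* if every $\rho^t$ has rank one. An *oblivious* opponent draws $G^1,\dots,G^T$ in advance. An *adaptive* opponent may let $G^t$ depend on $\rho^1,\dots,\rho^{t-1}$. Our opponents never use the description of the learner's algorithm. In the lower bounds we may therefore fix her random seed and assume that she is deterministic.

### 2.2 Two tools for constructing opponents

The first tool lets the opponent replace the learner's state by a fixed point in any linear expression.

**Lemma 2.1.** *Let $\Lambda$ be a random PTP map, $\omega$ a fixed state, $\kappa\in(0,1)$, and $\phi=(1-\kappa)\Lambda+\kappa\operatorname{Tr}(\cdot)\,\omega$. Let $\mathcal F$ be a $\sigma$-field, $\bar\Lambda=\mathbb E[\Lambda\mid\mathcal F]$, and $O$ a bounded $\mathcal F$-measurable Hermitian matrix. Put*
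$$
\pi=\kappa\sum_{i\ge0}(1-\kappa)^i\bar\Lambda^i(\omega),\qquad S=\sum_{i\ge0}(1-\kappa)^i(\bar\Lambda^\dagger)^i(O).
$$
*Then $\|S\|\le\|O\|/\kappa$, and every $\mathcal F$-measurable state $\rho$ satisfies*
$$\mathbb E[\langle S,\phi(\rho)-\rho\rangle\mid\mathcal F]=\langle O,\pi-\rho\rangle.$$

*Proof.* The map $\bar\Lambda$ is PTP, which gives the norm bound. The identity follows from $(1-\kappa)\bar\Lambda^\dagger(S)=S-O$ and $\kappa\langle S,\omega\rangle=\langle O,\pi\rangle$. ∎

The second tool makes the fixed point move. Take a complete binary tree of depth $h+J$, with $h\ge1$, $J\ge0$, and leaves ordered from left to right. Set $\kappa=1/(40000h^3)$. Give each internal node $v$ the parameters
$$
(p_v,q_v)=\begin{cases}\big(\frac1{2h},\frac1{400h^2}\big)&\text{if }v\text{ has depth less than }h,\\[2pt] \big(\frac1{10},\frac1{200}\big)&\text{otherwise,}\end{cases}
$$
and an independent bit $\xi_v$ of mean $p_v$. The *walk* moves from $v$ to its left child with probability $\xi_v/2$, moves to its right child with probability $q_v$, and otherwise stays. It stays forever at a leaf.

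A leaf $\ell$ is *live* if $\xi_v=0$ at every node where the path to $\ell$ turns right. Let $\mathcal B_\ell$ be generated by the bits at the nodes where the path to some leaf $\ell'\le\ell$ turns right. These $\sigma$-fields increase with $\ell$, and $\mathcal B_\ell$ determines whether $\ell$ is live. The *mean walk at $\ell$* is obtained by replacing each $\xi_v$ with $\mathbb E[\xi_v\mid\mathcal B_\ell]$.

**Lemma 2.2.** *A leaf $\ell$ is live with probability at least $\frac12(\frac9{10})^J$. Suppose it is live, and let $a(\ell)$ be its ancestor at depth $h$. The mean walk at $\ell$ has the following properties.*

*(a) Start it at the root, let $\tau$ be the time at which it reaches depth $h$, and put $w_a=\mathbb E[(1-\kappa)^\tau\mathbf 1\{\text{it is at }a\text{ at time }\tau\}]$. Then $\sum_aw_a\le1$ and $w_{a(\ell)}\ge0.98$.*

*(b) Started at $a(\ell)$, it is at $\ell$ after $400J$ steps with probability at least $\frac12(\frac{10}{11})^J$.*

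*Proof.* The first claim follows from $(1-\frac1{2h})^h\ge\frac12$.

If the path to $\ell$ turns left at $v$, every leaf whose path turns right at $v$ comes after $\ell$. Hence $\xi_v$ is independent of $\mathcal B_\ell$, and the mean walk leaves $v$ to the left with probability $p_v/(p_v+2q_v)$. If the path turns right at $v$, then $\xi_v=0$ and the walk leaves to the right. In both cases, the time spent at $v$ has mean at most $1/q_v$ and is independent of the direction taken.

In (a), each turn is wrong with probability at most $1/(100h)$. Given that all turns are correct, $\mathbb E\tau\le400h^3$. Since $(1-\kappa)^\tau\ge1-\kappa\tau$, we get $w_{a(\ell)}\ge0.99^2$.

In (b), all turns are correct with probability at least $(10/11)^J$. Given this, the expected travel time is at most $200J$, and Markov's inequality applies. ∎

## 3 Linear Deviations against General Learners

**Theorem 3.1 (Main Theorem).** *There is $c>0$ such that the following holds for all sufficiently large $n$ and all $T\ge n2^{\sqrt{\log n}}$. There is an oblivious opponent against which every learner on $\mathbb C^n$ has*
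$$\mathbb E\operatorname{regret}^{T,\mathrm{PTP}}\ge2^{c\sqrt{\log n}}\sqrt{nT}.$$

The proof runs the lower part of the tree on nonorthogonal states, which we construct first. Let $\lambda\ge\log d$ be an integer exceeding a sufficiently large absolute constant.

**Definition 3.1.** A family $(P_v)_{v\in U}$ of rank-$r$ projectors on $\mathbb C^d$, with $\alpha=r/d\le\lambda^{-8}$, is a *$\lambda$-code* if
$$
\sum_{v\in U}\big(\sqrt{\langle P_v,X\rangle}-\sqrt\alpha\big)^2\le\lambda^2\quad\text{for every state }X,\tag{C1}
$$
$$
\Big\|\sum_{v\in B}P_v\Big\|\le1+\frac1\lambda\quad\text{for every }B\subseteq U\text{ with }|B|\le\frac1{\lambda^4\alpha}.\tag{C2}
$$

**Lemma 3.1.** *If $|U|\le\lambda d$ and $1\le r\le d/\lambda^8$, then independent Haar-random projectors of rank $r$ form a $\lambda$-code with probability at least $0.9$.*

The proof is in Appendix B. The next lemma shows that positive maps can treat the states of a code almost as classical symbols.

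**Lemma 3.2.** *Let $(P_v)_{v\in U}$ and $(Q_u)_{u\in U'}$ be $\lambda$-codes on $\mathbb C^d$ of ranks $r=\alpha d$ and $r'=\lambda^{14}r$. Let $M$ be a nonnegative $U\times U'$ matrix with row sums 1 and column sums at most 2. Put $\tau_v=\sum_uM_{vu}Q_u/r'$, $\zeta=1-2/\lambda$, and*
$$
\Gamma_M(X)=\operatorname{Tr}(X)\frac Id+\zeta\sum_{v\in U}\langle P_v-\alpha I,X\rangle\Big(\tau_v-\frac Id\Big).
$$
*Then $\Gamma_M$ is PTP, it is affine in $M$, and $\|\Gamma_M(P_v/r)-\tau_v\|_1\le7/\lambda$ for all $v$.*

*Proof.* Trace preservation and affine dependence are immediate. Fix a state $X$, write $x_v=\langle P_v,X\rangle$, and let $B=\{v:x_v>\lambda^7\alpha\}$. Each $v\in B$ contributes at least $\lambda^6\alpha$ to (C1), so $|B|\le1/(\lambda^4\alpha)$. By (C2),
$$\sum_{v\in B}x_v\le1+1/\lambda.\tag{1}$$

Put $e_v=x_v-\alpha$ outside $B$, and $e_v=0$ on $B$. Then $|e_v|\le\lambda^7\alpha$ and $e_v^2\le4\lambda^7\alpha(\sqrt{x_v}-\sqrt\alpha)^2$. By (C1) and the assumptions on $M$, the vector $f=M^\top e$ satisfies
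$$\|f\|_\infty\le2\lambda^7\alpha,\qquad\|f\|_2^2\le2\|e\|_2^2\le8\lambda^9\alpha.$$

Let $\alpha'=\lambda^{14}\alpha$ and $E=\sum_uf_u(Q_u/\alpha'-I)$. For a state $Y$, put $b_u=\sqrt{\langle Q_u,Y\rangle}-\sqrt{\alpha'}$. Condition (C1) for the second code gives $\|b\|_2\le\lambda$, so
$$
|\langle E,Y\rangle|=\Big|\sum_uf_u\frac{b_u^2+2\sqrt{\alpha'}\,b_u}{\alpha'}\Big|
\le2\lambda^{-5}+2\sqrt8\,\lambda^{-3/2}\le\frac1\lambda .
$$
Thus $\|E\|\le1/\lambda$. With $a=\sum_{v\in B}(x_v-\alpha)$, we have
$$
\Gamma_M(X)=\frac{(1-\zeta a)I+\zeta E}{d}+\zeta\sum_{v\in B}(x_v-\alpha)\tau_v.\tag{2}
$$
The sum is positive semidefinite. So is the first term, by (1) and $\zeta(1+2/\lambda)\le1$. Hence $\Gamma_M$ is positive.

Now let $X=P_v/r$. Then $x_v=1$, so $v\in B$, and by (1) the other members of $B$ have total weight at most $1/\lambda$. Both $1-\zeta a$ and $1-\zeta(1-\alpha)$ lie in $[0,2/\lambda+\alpha]$. By (2), the error is at most $2(2/\lambda+\alpha)+2/\lambda\le7/\lambda$. ∎

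*Proof of Theorem 3.1.* Set
$$
J=\Big\lfloor\frac{\sqrt{\log n}}{100}\Big\rfloor,\quad K=400J,\quad\lambda=2^{J+1},\quad d=\Big\lfloor\frac n{K+4}\Big\rfloor,\quad h=\lfloor\log d\rfloor-1,
$$
and take the tree of Section 2.2. It has fewer than $d$ nodes of depth at most $h$. Let $U$ be its set of nodes of depth at least $h$, so that $2|U|\le\lambda d$.

**The register.** Decompose
$$\mathbb C^n=\mathcal T\oplus\mathcal L_0\oplus\dots\oplus\mathcal L_{K+1}\oplus\mathcal Z.$$
The block $\mathcal T$ has one basis vector for each node of depth at most $h$. Each layer $\mathcal L_s$ has dimension $d$, and $\mathcal Z$ is the remainder.

On $\mathcal L_s$ fix a $\lambda$-code $(P^s_v)$ of rank $r_s=\lambda^{14s}$. Its index set is $U$ for $s\le K$, and $U\times\{+,-\}$ for $s=K+1$. Lemma 3.1 applies for large $n$, because $\lambda\ge\log d$ and
$$\log(\lambda^8r_{K+1})=(J+1)(5600J+22)\le0.6\log n\le\log d.$$

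**The coins.** Assign $L=\lfloor T/m\rfloor$ consecutive rounds to each of the $m=2^{h+J}$ leaves, in order. We call them the *phase* of that leaf. Leftover rounds have zero gain. The assumption on $T$ gives $L\ge\kappa^{-2}$ for large $n$.

Draw independent uniform signs $\varepsilon_t$. For a leaf $\ell$, let $Y_\ell=L^{-1/2}\sum\varepsilon_t$, summed over its phase, and let $z_\ell$ be $Y_\ell$ clipped to $[-1,1]$. Put $z_v=0$ at the other nodes. For $t$ in the phase of $\ell$, let $\mathcal F_t$ be generated by $\mathcal B_\ell$ and the signs before round $t$.

Define $\iota_t=\mathbb E[\varepsilon_tz_\ell\mid\mathcal F_t]$. It depends only on the signs. Clipping is monotone and 1-Lipschitz, so $0\le\iota_t\le L^{-1/2}$. Since $\mathbb EY_\ell^2=1$ and $\mathbb EY_\ell^4\le3$, Hölder's inequality gives $\mathbb E|Y_\ell|\ge1/\sqrt3$. Summing over one phase,
$$
\sum_t\mathbb E\iota_t=\sqrt L\,\mathbb E\min\{Y_\ell^2,|Y_\ell|\}\ge\sqrt L\,\big(\mathbb E|Y_\ell|-\tfrac14\big)\ge\frac{\sqrt L}4.\tag{3}
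$$

**The deviation.** The random map $\Lambda$ first measures which block the state is in, and measures $\mathcal T$ in its basis. It then acts as follows.

- At a node of depth less than $h$, it takes one step of the walk.
- At a node $a$ of depth $h$, it prepares the pure state $P^0_a$.
- For $s<K$, it maps $\mathcal L_s$ to $\mathcal L_{s+1}$ by $\Gamma_M$, where $M$ is the transition matrix of the walk on $U$.
- It maps $\mathcal L_K$ to $\mathcal L_{K+1}$ by $\Gamma_{M'}$, where $M'_{v,(v,\pm)}=(1\pm z_v)/2$.
- It sends $\mathcal L_{K+1}$ and $\mathcal Z$ to a fixed state on $\mathcal Z$.

A node receives mass only from itself and its parent, so $M$ has column sums at most 2. By Lemma 3.2, $\Lambda$ is PTP for every outcome of the coins, and it is affine in $(\xi,z)$. Let $\omega$ be the root, and define $\phi$ as in Lemma 2.1.

**The gains.** In the phase of a leaf that is not live, set $G^t=0$. In the phase of a live leaf $\ell$, put
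$$D_\ell=P^{K+1}_{(\ell,+)}-P^{K+1}_{(\ell,-)},\qquad O_t=\mathbb E[\phi^\dagger(\varepsilon_tD_\ell)\mid\mathcal F_t].$$
Given $\mathcal F_t$, the sign $\varepsilon_t$ is independent of every parameter of $\Lambda$ except $z_\ell$. Therefore
$$
O_t=\iota_t\,(1-\kappa)\,\zeta\,\frac{\operatorname{Tr}D_\ell^2}{2r_{K+1}}\Big(P^K_\ell-\frac{r_K}dI_{\mathcal L_K}\Big).\tag{4}
$$
By (C2), $\operatorname{Tr}D_\ell^2/(2r_{K+1})\in[1-1/\lambda,1]$. So the scalar in (4) lies in $[\iota_t/2,\iota_t]$, and $\|O_t\|\le L^{-1/2}\le\kappa$.

Let $S_t,\pi_t$ be given by Lemma 2.1 for $\mathcal F_t$ and $O_t$, and set
$$G^t=\tfrac12(\varepsilon_tD_\ell+S_t).$$
Then $\|G^t\|\le1$. The gains depend only on the coins, so the opponent is oblivious. The learner's state $\rho^t$ is $\mathcal F_t$-measurable, and hence
$$
\mathbb E[\langle G^t,\phi(\rho^t)-\rho^t\rangle\mid\mathcal F_t]=\tfrac12\langle O_t,\rho^t\rangle+\tfrac12\langle O_t,\pi_t-\rho^t\rangle=\tfrac12\langle O_t,\pi_t\rangle.\tag{5}
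$$
The right side does not depend on the learner.

**The fixed point.** The map $\bar\Lambda=\mathbb E[\Lambda\mid\mathcal F_t]$ has the same form as $\Lambda$, with the mean walk in place of the walk. Write $\bar M$ for the mean walk's matrix on $U$. Mass that starts at the root passes through each layer once, so the $\mathcal L_K$ block of $\pi_t$ is
$$\kappa(1-\kappa)^{K+1}\sum_aw_a\,\bar\Lambda^K(P^0_a).$$
By Lemma 3.2 and contraction, $\bar\Lambda^K(P^0_a)$ is within $7K/\lambda$ of $\sum_v(\bar M^K)_{av}P^K_v/r_K$ in trace norm. The terms with $a\ne a(\ell)$ have nonnegative overlap with $P^K_\ell$. Lemma 2.2 now gives, for large $n$,
$$
\Big\langle P^K_\ell-\frac{r_K}dI_{\mathcal L_K},\pi_t\Big\rangle
\ge\kappa(1-\kappa)^{K+1}\Big[0.98\Big(\frac12\Big(\frac{10}{11}\Big)^J-\frac{7K}\lambda\Big)-\lambda^{-8}\Big]
\ge\frac\kappa4\Big(\frac{10}{11}\Big)^J .
$$

Whether a leaf is live is independent of the signs. Combining the last bound with (3)–(5) and Lemma 2.2,
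$$
\mathbb E\operatorname{gain}(\phi)\ge\frac\kappa{128}\,m\sqrt L\,\Big(\frac9{11}\Big)^J\ge c\,\kappa\sqrt{dT}\,\Big(\frac{9\sqrt2}{11}\Big)^J,
$$
where we used $mL\ge T/2$ and $m\ge2^Jd/4$. Finally, $9\sqrt2/11>1.15$, while $1/\kappa$ and $n/d$ are polylogarithmic in $n$. ∎

**Remark 3.1.** The gains above take finitely many values. They can therefore be generated by the second player in one zero-sum quantum game, with $R_1=-R_2=\sum_GG\otimes|G\rangle\langle G|$. Knowing this game in advance does not help the learner.

## 4 Linear Deviations against Pure-State Learners

A classical player who samples her action can still achieve swap regret $O(\sqrt{nT\log n})$. The same is true of a quantum player who competes with channels. Against positive maps, she loses a polynomial factor.

**Theorem 4.1.** *For all sufficiently large $n$ and all $T\ge1$, the following hold.*

*(a) There is an adaptive opponent against which every pure-state learner on $\mathbb C^n$ has*
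$$\mathbb E\operatorname{regret}^{T,\mathrm{PTP}}\ge\frac{c\,\min\{T,n\sqrt T\}}{\log^6n}.$$

*(b) Some pure-state learner has $\mathbb E\operatorname{regret}^{T,\mathrm{PTP}}\le C\min\{T,n\sqrt{T\log n}\}$ against every adaptive opponent.*

*(c) Some pure-state learner has $\mathbb E\operatorname{regret}^{T,\mathrm{CPTP}}\le C\sqrt{nT\log n}$ against every adaptive opponent.*

For (a), the fixed point visits order $n$ random states, each of rank of order $n$. To represent them by pure states, the learner must use order $n^2$ directions in the space of Hermitian matrices. A single positive map can exploit noise in all of these directions.

Let $d$ be even, and let $\mathbb H_d$ be the real Hilbert space of Hermitian $d\times d$ matrices. A *random reflection* is $H=2P-I$, where $P$ is a Haar-random projector of rank $d/2$. By (F2), every pure state $x$ satisfies
$$\mathbb Ee^{s\langle H,x\rangle}\le e^{Cs^2/d}\qquad(s\in\mathbb R).\tag{6}$$

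**Lemma 4.1.** *There is an absolute constant $\delta\in(0,1)$ such that the following holds for $\gamma=\delta^2/10^4$ and large $d$. Let $\mathcal V\succeq\mathrm{id}$ be an operator on $\mathbb H_d$ with $\operatorname{Tr}(\mathcal V-\mathrm{id})\le\gamma d^2$. With probability at least $\frac12$, a random reflection $H$ satisfies*
$$\langle x,\mathcal V^{-1}x\rangle\ge\delta\big(\langle H,x\rangle-\tfrac12\big)\quad\text{for every pure state }x.\tag{7}$$

*Proof.* Let $S$ be the set of unit vectors $\psi$ for which $x=\psi\psi^\dagger$ has $\langle x,\mathcal V^{-1}x\rangle\le\delta$. Outside $S$, (7) always holds. So it suffices to show that $\langle H,x\rangle\le\frac12$ on $S$, and we may assume $S$ is nonempty.

Let $g$ be standard complex Gaussian and $Y=gg^\dagger-I$. Then $\mathbb E\langle Y,B\rangle^2=\|B\|_2^2$ for all $B\in\mathbb H_d$. The operator $\mathcal K=\mathrm{id}-\mathcal V^{-1}$ satisfies $\operatorname{Tr}\mathcal K^2\le\operatorname{Tr}\mathcal K\le\gamma d^2$. For $\psi\in S$,
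$$
|\langle g,\psi\rangle|^2-1=\langle\mathcal KY,x\rangle+\langle Y,\mathcal V^{-1}x\rangle\le\|\mathcal KY\|_2+\sqrt\delta\,\|Y\|_2 .
$$
Hence $\mathbb E\sup_S|\langle g,\psi\rangle|^2\le1+(\sqrt\gamma+\sqrt\delta)d$. By (F4), $S$ has a $\frac18$-net of size at most $e^{C(1+\sqrt\delta d)}$.

By (6), each net point has $\langle H,x\rangle\le\frac14$ except with probability $e^{-cd}$. A union bound succeeds when $\delta$ is small enough. Moving $\psi$ by at most $\frac18$ changes $\langle H,x\rangle$ by at most $\frac14$. ∎

**Lemma 4.2.** *Let $0\preceq\mathcal K\preceq\mathrm{id}$ on $\mathbb H_d$, and let $\eta>0$. There is a projector $\Pi$ on $\mathbb C^d$ of rank at most $\operatorname{Tr}\mathcal K/\eta$ such that $\langle x,\mathcal Kx\rangle\le2\eta+4\langle\Pi,x\rangle$ for every pure state $x$.*

*Proof.* Let $\mathcal K$ have eigenvalues $k_i$ and orthonormal eigenvectors $B_i$. The matrix $A=\sum_ik_iB_i^2$ is positive semidefinite and has trace $\operatorname{Tr}\mathcal K$. Let $\Pi$ project onto its eigenvalues above $\eta$.

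For $x=\psi\psi^\dagger$, put $\chi=(I-\Pi)\psi$ and $x'=\chi\chi^\dagger$. By Cauchy–Schwarz,
$$\langle x',\mathcal Kx'\rangle=\sum_ik_i(\chi^\dagger B_i\chi)^2\le\chi^\dagger A\chi\le\eta.$$
Also $\|x-x'\|_2^2=1-\|\chi\|^4\le2\langle\Pi,x\rangle$. Now use $\langle x,\mathcal Kx\rangle\le2\langle x',\mathcal Kx'\rangle+2\|x-x'\|_2^2$. ∎

*Proof of Theorem 4.1(a).* Let $d$ be the largest even integer at most $n/3$. Use the tree with $h=\lfloor\log d\rfloor-1$ and $J=0$, which has $m=2^h\ge d/4$ leaves. Write $\mathbb C^n=\mathcal T\oplus\mathcal A\oplus\mathcal Z$, where $\mathcal A$ and $\mathcal Z$ have dimension $d$ and the nodes are basis vectors of $\mathcal T$.

Draw an independent random reflection $H_a$ on $\mathcal A$ for each leaf $a$. The channel $\Lambda$ measures the block and the basis of $\mathcal T$. It takes one step of the walk at an internal node, and sends leaf $a$ to $\sigma_a=(I_{\mathcal A}+H_a)/d$. It sends everything else to $I_{\mathcal Z}/d$. Put $\phi_0=(1-\kappa)\Lambda+\kappa\operatorname{Tr}(\cdot)\,\omega$, with $\omega$ the root.

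Give each leaf, in order, a phase of $L=\lceil T/m\rceil$ rounds, and stop after $T$ rounds. Draw independent random reflections $N_1,\dots,N_T$ on $\mathcal Z$. In the phase of $\ell$, let $\mathcal F_t$ be generated by $\mathcal B_\ell$, $(H_a)_{a\le\ell}$ and $(N_s)_{s<t}$. With the gains defined below, $\rho^t$ is $\mathcal F_t$-measurable.

**Recording the learner's directions.** Since $\rho^t$ is pure, its $\mathcal A$ block equals $\mu_tx_t$ for some $\mu_t\in[0,1]$ and some pure state $x_t$. If $\mu_t=0$, take $x_t$ to be a fixed pure state. Put $\beta=\min\{1,\gamma d^2/T\}$, and define on $\mathbb H_d$
$$
\mathcal V_t=\mathrm{id}+\beta\sum_{s<t}x_s\langle x_s,\cdot\rangle,\qquad\nu_t=\langle x_t,\mathcal V_t^{-1}x_t\rangle,\qquad y_t=\mathcal V_{t+1}^{-1}x_t .
$$
The Sherman–Morrison formula gives
$$y_t=\frac{\mathcal V_t^{-1}x_t}{1+\beta\nu_t},\qquad \mathcal V_t^{-1}-\mathcal V_{t+1}^{-1}=\beta(1+\beta\nu_t)\,y_t\langle y_t,\cdot\rangle.$$
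Consequently, for all $X\in\mathbb H_d$,
$$
\langle y_t,x_t\rangle\ge\frac{\nu_t}2,\qquad\operatorname{Tr}(\mathcal V_t^{-1}-\mathcal V_{t+1}^{-1})\le\beta,\qquad\sum_t\langle y_t,X\rangle^2\le\frac{\|X\|_2^2}\beta.\tag{8}
$$

**The deviation.** Let $\theta=\min\{c_1\sqrt\beta,\kappa/3\}$, where $c_1$ is a small absolute constant. Writing $X_{\mathcal A}$ for the $\mathcal A$ block of $X$, set
$$\Delta(X)=\frac\theta d\sum_{t=1}^T\langle y_t,X_{\mathcal A}\rangle N_t,\qquad\phi=\phi_0+\Delta.$$
The map $\phi$ preserves traces. For $X\succeq0$, the matrix $\phi_0(X)$ is block diagonal, and its $\mathcal Z$ block dominates $\operatorname{Tr}(X_{\mathcal A})I_{\mathcal Z}/(2d)$. Thus $\phi$ is positive on the event
$$
\mathcal E:\quad\theta\,\Big|\sum_t\langle y_t,x\rangle\langle N_t,x'\rangle\Big|\le\frac12\quad\text{for all pure states }x,x'.
$$

For fixed $x,x'$, the sum is a martingale with predictable coefficients $\langle y_t,x\rangle$. By (6) and (8), its absolute value exceeds $1/(8\theta)$ with probability at most $2e^{-cd/c_1^2}$. The sum is a Hermitian quadratic form in each of two unit vectors. Its largest absolute value is therefore at most four times the maximum over a pair of $\frac14$-nets. By (F1), choosing $c_1$ small gives $\Pr(\mathcal E^c)\le e^{-d}$.

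**The gains.** Suppose the phase of $\ell$ starts in round $t_0$. Call it *good* if $\ell$ is live and (7) holds for $\mathcal V_{t_0}$ and $H_\ell$. The reflection $H_\ell$ is independent of $\mathcal B_\ell$ and the earlier play. By Lemmas 2.2 and 4.1, each phase is good with probability at least $\frac14$.

For $t$ in a good phase, apply Lemma 4.2 with $\eta=\delta/16$ to $\mathcal V_{t_0}^{-1}-\mathcal V_t^{-1}$. By (8), this operator has trace at most $\beta L\le4\gamma d+1\le5\gamma d$. We obtain a projector $\Pi_t$ of rank at most $80\gamma d/\delta$. By (7), the matrix
$$W_t=\delta\big(H_\ell-\tfrac58I_{\mathcal A}\big)-4\Pi_t$$
satisfies $\langle W_t,x\rangle\le\langle x,\mathcal V_t^{-1}x\rangle$ for every pure $x$. Also $\|W_t\|\le6$.

Put $O_t=\theta W_t/2$ in good phases, and $O_t=0$ otherwise. In either case,
$$\|O_t\|\le\kappa,\qquad\langle O_t,\rho^t\rangle\le\tfrac\theta2\mu_t\nu_t.\tag{9}$$
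Take $S_t,\pi_t$ from Lemma 2.1, and set $G^t=\frac12(N_t+S_t)$. This has norm at most 1 and uses only the plays before round $t$.

**The expected gain.** We have $\langle N_t,\phi_0(\rho^t)\rangle=0$ and $\mathbb E\langle N_t,\rho^t\rangle=0$. Hence
$$
\mathbb E\sum_t\langle N_t,\phi(\rho^t)-\rho^t\rangle=\frac\theta d\sum_{s,t}\mathbb E\big[\mu_t\langle y_s,x_t\rangle\langle N_s,N_t\rangle\big]\ge\frac\theta2\sum_t\mathbb E[\mu_t\nu_t].\tag{10}
$$
Indeed, a term with $s\ne t$ vanishes, because the later reflection has mean zero and is independent of the other factors. The diagonal terms are bounded using $\langle N_t,N_t\rangle=d$ and (8).

The matrix $S_t$ vanishes on $\mathcal Z$, since $O_t$ does and $\Lambda$ maps states on $\mathcal Z$ to states on $\mathcal Z$. So $\langle S_t,\Delta(\rho^t)\rangle=0$. Lemma 2.1, (9) and (10) give
$$\mathbb E\operatorname{gain}(\phi)\ge\frac12\sum_t\mathbb E\langle O_t,\pi_t\rangle.$$

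The $\mathcal A$ block of $\pi_t$ is $\kappa(1-\kappa)\sum_aw_a\bar\sigma_a$, where $\bar\sigma_a=\mathbb E[\sigma_a\mid\mathcal F_t]\preceq2I_{\mathcal A}/d$ and $\langle H_\ell,\bar\sigma_\ell\rangle=1$. In a good phase, Lemma 2.2(a) yields
$$
\sum_aw_a\langle W_t,\bar\sigma_a\rangle\ge0.98\cdot\frac{3\delta}8-0.02\cdot\frac{13\delta}8-\frac{640\gamma}\delta\ge\frac\delta4 .
$$
Therefore
$$\mathbb E\operatorname{gain}(\phi)\ge c\,\theta\kappa T\ge c\,\kappa^2\min\{T,n\sqrt T\}.\tag{11}$$

**The exceptional event.** The regret is at least $\operatorname{gain}(\phi)$ on $\mathcal E$, and at least $\operatorname{gain}(\phi_0)$ always. The difference is
$$
\operatorname{gain}(\phi)-\operatorname{gain}(\phi_0)=\frac\theta{2d}\Big\langle\sum_sy_s\otimes N_s,\ \sum_t\mu_tx_t\otimes N_t\Big\rangle .
$$
The two sums are Hilbert-space martingales. Their squared increments sum to at most $d^3/\beta$ (by (8)) and $dT$, respectively. Burkholder's fourth-moment inequality and Cauchy–Schwarz bound the $L^2$ norm of the difference by $Cd\sqrt T$. Using $\phi_0$ on $\mathcal E^c$ thus loses at most $Cd\sqrt T e^{-d/2}$ in expectation. This is negligible compared with (11), and $\kappa=\Theta(\log^{-3}n)$. ∎

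*Proof of Theorem 4.1(b).* The bound $2T$ is trivial. For a uniformly random unit vector $u\in\mathbb C^n$, put $f_\rho(u)=n\big((n+1)u^\dagger\rho u-\operatorname{Tr}\rho\big)$. The second-moment formula for $uu^\dagger$ gives
$$\mathbb E_u[f_\rho(u)\,uu^\dagger]=\rho,\qquad\mathbb E_uf_\rho(u)^2=n^2\ \text{ for pure }\rho.$$
Let $p=2\lceil\ln n\rceil$ and $F(A)=\|A\|_p^2$, the squared Schatten norm. Uniform smoothness [17] gives
$$F(A+B)\le F(A)+\langle\nabla F(A),B\rangle+(p-1)\|B\|_p^2.$$

The learner maintains a Hermitian-valued function $Z_t(u)$, with $Z_0=0$. In round $t$ she finds a saddle point $(\hat\rho^t,\hat G^t)$ of the bilinear game
$$
\min_{\rho}\max_{\|G\|\le1}\Psi_t(\rho,G),\qquad\Psi_t(\rho,G)=\mathbb E_u\big[f_\rho(u)\langle\nabla F(Z_{t-1}(u)),G\rangle\big].
$$
She plays a random pure state $\rho^t$ with mean $\hat\rho^t$. With $b^t$ a pure best response to $\hat G^t$, she updates
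$$Z_t=Z_{t-1}+f_{\rho^t}G^t-f_{b^t}\hat G^t.$$

The saddle-point property gives $\Psi_t(\hat\rho^t,G^t)\le\Psi_t(b^t,\hat G^t)$. Given the past, $G^t$ is independent of the draw of $\rho^t$. So the linear term in the smoothness inequality has nonpositive expectation, and
$$\mathbb E\,\mathbb E_uF(Z_T(u))\le4(p-1)n^{2/p}n^2T\le4ep\,n^2T.$$

For every PTP map $\phi$, we have $\langle\hat G^t,\phi(b^t)-b^t\rangle\le0$. Hence
$$
\operatorname{gain}(\phi)\le\mathbb E_u\langle Z_T(u),\phi(uu^\dagger)-uu^\dagger\rangle\le2\,\mathbb E_u\|Z_T(u)\|.
$$
The right side does not depend on $\phi$, and its expectation is at most $4n\sqrt{epT}$. ∎

*Proof of Theorem 4.1(c).* This is a small modification of [2]. For $T<2n\ln n$ the bound is trivial. Otherwise, the mirror ascent of [2, Theorem 4.1 and Lemmas 5.1–5.2] produces channels $\phi_t$, each determined by the earlier rounds, such that
$$\max_{\phi\in\mathrm{CPTP}}\sum_t\langle G^t,\phi(\rho^t)-\phi_t(\rho^t)\rangle\le C\sqrt{nT\log n}$$
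for arbitrary sequences of states and gains. Play a random pure state whose mean is a fixed point of $\phi_t$. Then $\mathbb E\langle G^t,\phi_t(\rho^t)-\rho^t\rangle=0$, and the claim follows. ∎

**Remark 4.1.** Let $\epsilon<c/\log^6n$. To guarantee expected average regret at most $\epsilon$ against adaptive opponents, a pure-state learner needs $n^2/\epsilon^2$ rounds for positive maps, up to factors polylogarithmic in $n$. For channels, $O(n\log n/\epsilon^2)$ rounds suffice.

## 5 Discussion and Future Work

The link between regret and equilibrium in [1] extends to all linear deviations, but the classical regret rate does not. Complete positivity makes the learning problem easier by a superpolylogarithmic factor for general learners, and by a polynomial factor for pure-state learners.

For general learners a gap remains. When $T\ge n2^{\sqrt{\log n}}$, the optimal PTP-regret lies between $2^{c\sqrt{\log n}}\sqrt{nT}$ and $Cn\sqrt{T\log n}$. Our construction stops where it does because $J$ extra levels of the tree take $O(J)$ steps, each multiplying the rank by $2^{O(J)}$. We do not know whether $n^{1/2+o(1)}\sqrt T$ is achievable.

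Our lower bounds concern guarantees against arbitrary opponents. They do not limit the speed of self-play, where all players follow a common algorithm. It also remains open whether Theorem 4.1(a) holds with an oblivious opponent.

## A An Example of an Equilibrium Exploited by a Positive Map

The two families of deviations also define very different sets of separable equilibria.

**Theorem A.1.** *For all large $d$, there is a two-player quantum game on $\mathbb C^{2d}\otimes\mathbb C^d$ with $0\preceq R_1,R_2\preceq I$ that has an exact separable QCE at which player 1 gains $1-O(d^{-1/31})$ by a PTP deviation.*

*Proof.* Put $\lambda=\lfloor d^{1/31}\rfloor$, $r=\lfloor d/\lambda^{22}\rfloor$, $\alpha=r/d$ and $\alpha'=\lambda^{14}\alpha$. For $j\in[d]$, draw independent Haar-random projectors $P_j,Q_j$ on $\mathbb C^d$ of ranks $r$ and $\lambda^{14}r$.

The matrix Chernoff bound [18] states that a sum of independent $D\times D$ matrices $0\preceq X_j\preceq I$ with mean $\mu I$ lies between $\mu I/2$ and $2\mu I$, except with probability $2De^{-\mu/8}$. Here $d\alpha\alpha'\ge\lambda/4$. Together with Lemma 3.1, this lets us fix an outcome in which both families are $\lambda$-codes and
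$$
\sum_jQ_j\otimes P_j^\top\preceq2d\alpha\alpha'I\preceq4\alpha'\,I\otimes\sum_jP_j^\top.\tag{12}
$$

Write $\mathbb C^{2d}=\mathbb C^d\oplus\mathbb C^d$, and define
$$
R_1=\sum_j(4\alpha'I\oplus Q_j)\otimes|j\rangle\langle j|,\qquad R_2=(I\oplus0)\otimes I,\qquad\rho=\frac1d\sum_j\Big(\frac{P_j}r\oplus0\Big)\otimes|j\rangle\langle j|.
$$
Player 2 already receives her maximum payoff. Given a channel of player 1, its compression from the first block to the second is completely positive, so it has a Choi matrix $\Omega\succeq0$. By (12), the channel gains
$$\frac1{dr}\Big\langle\Omega,\sum_j(Q_j-4\alpha'I)\otimes P_j^\top\Big\rangle\le0.$$
Thus $\rho$ is a separable QCE.

Now let player 1 measure the block, and send the first block to the second by the map of Lemma 3.2 with $M=I$. This deviation is PTP and gains at least $1-7/\lambda-4\alpha'$. ∎

## B Omitted Proofs

*Proof of Lemma 3.1.* Write $N=|U|$. Since $\lambda\ge\log d$, we have $\ln(N+1)\le3\lambda$.

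For (C1), fix a unit vector $\psi$ and put $F(\psi)^2=\sum_v(\|P_v\psi\|-\sqrt\alpha)^2$. By (F2) and independence,
$$\Pr\big(F(\psi)>\lambda/2\big)\le2^Ne^{-cd\lambda^2/4}.$$
The function $F$ is $\sqrt N$-Lipschitz. By (F1), there is an $N^{-1/2}$-net of size at most $e^{C\lambda d}$. Since $N\le\lambda d$ and $\lambda$ is large, a union bound shows that $F\le\lambda/2+1\le\lambda$ everywhere with probability at least $0.95$. This proves (C1) for pure states. It extends to all states because $x\mapsto(\sqrt x-\sqrt\alpha)^2$ is convex.

For (C2), realize $P_v$ as the projector onto the range of a $d\times r$ Gaussian matrix $A_v$ with entry variance $1/d$. Let $k=\lfloor1/(\lambda^4\alpha)\rfloor$, so that $1\le k\le kr\le d/\lambda^4$. There are at most $e^{3\lambda k}$ nonempty sets $B$ of size at most $k$.

Apply (F3) with $u^2=4\lambda k$ to each concatenation $[A_v]_{v\in B}$. Except with probability $2e^{-\lambda k}\le0.05$, all of their singular values lie in $[1-\eta,1+\eta]$, where $\eta=O(\lambda^{-3/2})$. In that case,
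$$
\sum_{v\in B}P_v\preceq\frac1{(1-\eta)^2}\sum_{v\in B}A_vA_v^\dagger\preceq\Big(\frac{1+\eta}{1-\eta}\Big)^2I\preceq\Big(1+\frac1\lambda\Big)I,
$$
which is (C2). ∎
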